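# A Short Sample Complexity Analysis of Model-Free Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (DR-RL) seeks a policy that performs well in the worst environment of an uncertainty set. Wang, Zou and Wang (2024) introduced a model-free threshold multi-level Monte Carlo (T-MLMC) algorithm and bounded its sample complexity for total variation, Chi-square and KL uncertainty sets. We give one short proof of the three bounds. It rests on a binomial tail estimate and a one-step inequality in an $\ell_k$ norm, and uses no covering argument or stochastic approximation theorem. For KL sets it lowers the dependence on the smallest nominal probability from $p_\wedge^{-2}$ to $p_\wedge^{-1}$. The printed statement needs several corrections, and we show that it fails without them.

## 1 Introduction

A policy trained in a simulator may perform poorly when the real environment differs from it. DR-RL guards against this by optimizing over the worst model near the simulator [Iye05]. Model-based methods estimate the simulator and then plan. Model-free methods keep only a table of values, and must cope with the bias of the empirical worst-case expectation.

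Multi-level Monte Carlo removes this bias by randomizing the batch size [BG15]. Wang, Zou and Wang [WZW24] cap the batch size and obtain the sample complexity $\widetilde O(|\mathcal S||\mathcal A|(1-\gamma)^{-5}\epsilon^{-2})$, with an extra factor $p_\wedge^{-2}$ for KL sets. Their analysis derives concentration, bias, variance and convergence separately for each divergence, and imports a general theorem on stochastic approximation. This paper gives a direct proof.

### 1.1 Major Contributions

**We prove the three complexity bounds by one elementary argument.** The divergence enters only through an exponential moment bound for the empirical worst-case expectation. In each case this bound follows in a few lines from the same binomial estimate. Convergence then follows by expanding a squared $\ell_k$ norm.

| Step | [WZW24] | This paper |
|---|---|---|
| Total variation | Bernstein's inequality and a net | Binomial estimate |
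| Chi-square | Concentration of the standard deviation and a second net | The same estimate |
| KL | Bound on the dual optimizer, two ranges of levels | The same estimate and convexity |
| Convergence | Moreau envelope theorem of [CMSS20] | Taylor's formula for $\Vert\cdot\Vert_k^2$ |
| KL factor obtained | $p_\wedge^{-2}\sigma^{-2}$ | $p_\wedge^{-1}$ |

**We make the hypotheses precise.** The earlier proof treats the iterates as bounded by $r_{\max}/(1-\gamma)$, which they need not be. Ours allows unbounded iterates. The earlier proof also treats the random level as common to all state-action pairs, while the pseudocode draws it separately for each pair. We prove the theorem for common levels, with the original stepsize and threshold. For separate levels we show that it is false with the original threshold and true with a smaller one. This supplementary material is in Appendix F, which the main proof does not use.

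### 1.2 Related Works

**Model-based Methods for DR-RL.** The total variation and Chi-square concentration lemmas of [WZW24] follow [SLW+23]. Radius-free perturbation bounds in terms of the relative error of the nominal kernel appear in [LWS25, LCS26], and the latter obtains a factor $p_\wedge^{-1}$. Our KL inequality is of this type, and we do not claim it as new. In robust optimization, [LCDS20] bounds the Chi-square bias through distribution functions and binomial tails. That is the closest precedent we know for Appendix C.

**Model-free Methods for DR-RL.** MLMC was brought to robust Q-learning in [LBB+22] and analyzed for small KL radii in [WSBZ23]. Truncated versions appear in [LCDS20] and, for average rewards, in [XMA25]. For total variation, [JL26] obtains a better dependence on $1-\gamma$ with a different algorithm. From [WZW24] we keep the algorithm, the telescoping identity and the comparison with the fixed point of the mean operator. We reprove what we use.

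**Stochastic Approximation.** Mean-square bounds for sup-norm contractions are proved in [CMSS20] with a Moreau envelope built from an $\ell_k$ norm. Chandak [Cha26] replaces the envelope by averaged noise and auxiliary iterates. We need neither construction, because a sup-norm contraction also contracts $\ell_k$ for large $k$. Lee and Na [LN24] use this observation for asymptotic convergence. The smoothness of $\ell_k$ is classical [BCL94], and square-root binomial tail bounds go back to Okamoto [Oka59].

## 2 Preliminaries and Problem Formulations

### 2.1 Markov Decision Processes

The state space $\mathcal S$, action space $\mathcal A$ and reward set $R\subset[0,r_{\max}]$ are finite, and $\gamma\in(0,1)$. The pair $(s,a)$ has nominal reward distribution $\mu_{s,a}$ and nominal transition distribution $p_{s,a}$. Let $p_\wedge$ be the smallest nonzero probability in these distributions. Write
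$$d=|\mathcal S||\mathcal A|,\qquad B=\frac{r_{\max}}{1-\gamma},\qquad V_Q(s)=\max_aQ(s,a),\qquad \operatorname{sp}(v)=\max v-\min v .$$

### 2.2 Distributionally Robust MDPs

Fix a radius $\sigma\ge0$, and let $\rho(q,p)$ be one of
$$\tfrac12\sum_x|q(x)-p(x)|,\qquad \sum_x\frac{(q(x)-p(x))^2}{p(x)},\qquad \sum_xq(x)\log\frac{q(x)}{p(x)} .$$
For a distribution $p$ and a function $v$ on a finite set, the worst-case expectation is
$$F(p,v)=\min\{\mathbb E_qv:\ \rho(q,p)\le\sigma\}.$$
By definition, $F(p,av+b)=aF(p,v)+b$ for $a\ge0$, and
$$\min v\le F(p,v)\le\max v,\qquad |F(p,v)-F(p,v')|\le\|v-v'\|_\infty. \tag{1}$$
The optimal robust $Q$-function $Q^*\in[0,B]^d$ is the fixed point of the robust Bellman operator [Iye05]
$$\mathcal TQ(s,a)=F(\mu_{s,a},\mathrm{id})+\gamma F(p_{s,a},V_Q).$$

### 2.3 Strong Duality

The algorithm computes $F$ from classical dual formulas. We need two of them.

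**Lemma 2.1** [Iye05]. *Let $v_\alpha=\min(v,\alpha)$, with $\alpha$ ranging over $[\min v,\max v]$. For total variation and Chi-square, respectively,*
$$F(p,v)=\max_\alpha\{\mathbb E_pv_\alpha-\sigma(\alpha-\min v)\},\qquad F(p,v)=\max_\alpha\Big\{\mathbb E_pv_\alpha-\sqrt{\sigma\operatorname{Var}_pv_\alpha}\Big\}.$$

The first formula is printed in [WZW24] with $\sigma/2$, which only rescales the radius.

## 3 Model-free Threshold-MLMC Algorithm

Fix an integer threshold $M\ge0$. A *level* is a random integer $N$ with $\mathbb P(N=j)=2^{-j-1}$ for $j\ge0$. Let $X_0,X_1,\dots$ be i.i.d. samples from $p$, independent of $N$. Let $\hat p$ be the empirical distribution of $X_1,\dots,X_{2^{j+1}}$, and let $\hat p^O,\hat p^E$ be those of its odd and even halves. Writing $1_x$ for a point mass, set
$$\delta_j=F(\hat p,v)-\tfrac12F(\hat p^O,v)-\tfrac12F(\hat p^E,v),\qquad 
\widehat F(p,v)=F(1_{X_0},v)+2^{N+1}\delta_N\mathbf 1\{N\le M\}.$$
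Computing $\widehat F$ takes $1+\sum_{j=0}^M2^{-j-1}2^{j+1}=M+2$ samples on average.

**Algorithm 1 (T-MLMC).** Start from $Q_0=0$. For $t=0,\dots,T-1$:

1. Draw independent levels $N_1$ for the rewards and $N_2$ for the transitions.
2. For each $(s,a)$, use fresh samples to form $\widehat{\mathcal T}Q_t(s,a)=\widehat F(\mu_{s,a},\mathrm{id})+\gamma\widehat F(p_{s,a},V_{Q_t})$.
3. Set $Q_{t+1}=(1-\beta)Q_t+\beta\,\widehat{\mathcal T}Q_t$.

**Remark 3.1.** The description and the proofs in [WZW24] differ in two respects. We follow the proofs.

(a) *Levels.* Their sup-norm bound (Appendix B there) sums over one level outside the supremum over $(s,a)$. This corresponds to step 1. Their pseudocode draws the levels inside the loop over pairs, a version we treat in Appendix F.

(b) *The sample $X_0$.* The proof of their Proposition B.2 uses the first term $F(1_{X_0},v)$ and a batch of exactly $2^{N+1}$ samples. Their description uses $v(X_0)$ and also lists $X_0$ in the batch. The two first terms agree for Chi-square and KL. For total variation with $\sigma\le1$, using $v(X_0)$ adds the bias $\sigma(\mathbb E_pv-\min v)$, which no threshold removes.

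## 4 Sample Complexity

The uncertainty set affects our bounds only through
$$K=3\ \ \text{(total variation)},\qquad K=6(1+\sigma)\ \ \text{(Chi-square)},\qquad K=8/p_\wedge\ \ \text{(KL)}.$$
Put $\ell=\log(dK)$ and $\Lambda=10K(M+1)\ell$. Define the mean operator $\overline{\mathcal T}Q=\mathbb E\,\widehat{\mathcal T}Q$.

**Theorem 4.1 (Bias and Variance).** *For every $Q\in\mathbb R^d$, with $D(Q)=r_{\max}+\gamma\operatorname{sp}(V_Q)$,*
$$\|\overline{\mathcal T}Q-\mathcal TQ\|_\infty^2\le\frac{K\ell}{2^{M+1}}D(Q)^2,\qquad \mathbb E\|\widehat{\mathcal T}Q-\overline{\mathcal T}Q\|_\infty^2\le\Lambda D(Q)^2 .$$

**Theorem 4.2 (Convergence).** *Let $T\ge2$ and $2^{M+1}\ge(1-\gamma)T$. Set*
$$\beta=\frac{2\log T}{(1-\gamma)T},\qquad \theta=\frac{8e\Lambda\ell\log T}{(1-\gamma)^3T}.$$
*If $\theta\le1/16$, then Algorithm 1 satisfies*
$$\mathbb E\|Q_T-Q^*\|_\infty^2\le8\theta B^2=\frac{640e\,K(M+1)\ell^2r_{\max}^2\log T}{(1-\gamma)^5T}.$$

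The condition on $\theta$ says exactly that the bound is at most $B^2/2$. The initial table already has squared error at most $B^2$, so the condition does not affect the sample complexity. The proof in [WZW24] also takes $T$ large.

Given $0<\epsilon\le B$, choose $T$ so that $\theta\le\epsilon^2/(16B^2)$. Then $\mathbb E\|Q_T-Q^*\|_\infty^2\le\epsilon^2$. If $M=O(\log(dT))$, the expected number of samples needed is
$$2d(M+2)T=\widetilde O\left(\frac{K|\mathcal S||\mathcal A|}{(1-\gamma)^5\epsilon^2}\right),$$
where $\widetilde O$ hides logarithms and $r_{\max}$. Each threshold $N_{\max}$ in [WZW24] satisfies $2\log_2T\le N_{\max}=O(\log(dT))$, so $M=\lfloor N_{\max}\rfloor$ is admissible. We obtain their Theorems 4.2–4.4 as follows.

### 4.1 Total Variation Distance

**Corollary 4.3.** *The mean-square error is $\widetilde O((1-\gamma)^{-5}T^{-1})$, and the expected sample complexity is $\widetilde O(|\mathcal S||\mathcal A|(1-\gamma)^{-5}\epsilon^{-2})$.*

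### 4.2 Chi-square Divergence

**Corollary 4.4.** *The bounds of Corollary 4.3 hold with an additional factor $1+\sigma$.*

The same factor is present in the constants of [WZW24].

### 4.3 KL Divergence

**Corollary 4.5.** *The bounds of Corollary 4.3 hold with an additional factor $p_\wedge^{-1}$, uniformly in $\sigma$.*

This implies the bound with $p_\wedge^{-2}$ stated in [WZW24].

## 5 Proof Sketch

The proof has two parts. First, the error of $F(\hat p,v)$ is controlled by the errors in the square roots of the probabilities of certain fixed events. These are the level sets of $v$ for total variation and Chi-square, and single points for KL. The control is deterministic and does not involve the dual variable, so no net is needed. A binomial estimate then gives $\mathbb E\max_{s,a}\delta_j^2=\widetilde O(2^{-j})$. Each level therefore contributes the same amount to the variance bound.

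Second, for $k=2\ell/(1-\gamma)$ the mean operator contracts the $\ell_k$ norm by the factor $(1+\gamma)/2$. Centered noise $w$ raises the expected squared norm by at most $k\,\mathbb E\|w\|_k^2$. These two facts give a linear recursion for the error. Appendices A–E contain the complete proof.

## 6 Conclusion

The T-MLMC guarantees follow from a binomial tail bound and the smoothness of an $\ell_k$ norm. The same proof applies to any other uncertainty set that satisfies Proposition A.3 with some $K\ge3$.

## A Notations and Lemmas

For $a,u\in[0,1]$, let $\mathrm{kl}(a,u)$ be the KL divergence between the Bernoulli distributions with these means. Their Hellinger distance $h(a,u)$ is given by
$$h(a,u)^2=(\sqrt a-\sqrt u)^2+(\sqrt{1-a}-\sqrt{1-u})^2 .$$
Cauchy–Schwarz gives $|a-u|\le h(a,u)$. The inequality $\log x\ge2(1-x^{-1/2})$ gives $\mathrm{kl}\ge h^2$. The next two lemmas are proved in Appendix E.

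**Lemma A.1.** *If $n\hat u\sim\mathrm{Binomial}(n,u)$, then $\mathbb E\exp(nh(\hat u,u)^2/2)\le3$.*

**Lemma A.2.** *Let $k>2$ and $x\in\mathbb R^d$. If $w$ is a bounded random vector with mean zero, then $\mathbb E\|x+w\|_k^2\le\|x\|_k^2+k\,\mathbb E\|w\|_k^2$.*

The following proposition is the only step that depends on the divergence.

**Proposition A.3.** *Let $p$ be a nominal distribution, and let $\hat p$ be the empirical distribution of $n$ independent samples from it. For every nonconstant $v$,*
$$\mathbb E\exp\left(\frac{n\,(F(\hat p,v)-F(p,v))^2}{K\operatorname{sp}(v)^2}\right)\le K .$$

We prove it in Appendices B–D. After an affine change, we may assume there that $\min v=0$ and $\max v=1$.

## B Total Variation Uncertainty Set

Define
$$H^2=\int_0^1h\big(\hat p(v>t),\,p(v>t)\big)^2\,dt .$$
Jensen's inequality and Lemma A.1 give $\mathbb Ee^{nH^2/2}\le3$. Since $\mathbb E_pv_\alpha=\int_0^\alpha p(v>t)\,dt$,
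$$|\mathbb E_{\hat p}v_\alpha-\mathbb E_pv_\alpha|\le H\qquad\text{for all }\alpha\in[0,1]. \tag{2}$$
By Lemma 2.1, $|F(\hat p,v)-F(p,v)|\le H$. This proves Proposition A.3 with $K=3$. ∎

## C $\chi^2$ Divergence Uncertainty Set

For $0\le c\le\alpha\le1$,
$$\mathbb E_p(v_\alpha-c)^2=\int_0^\alpha2|t-c|\,p(A_t)\,dt,$$
where $A_t=\{v\le t\}$ for $t<c$ and $A_t=\{v>t\}$ otherwise. Thus $\sqrt{\mathbb E_p(v_\alpha-c)^2}$ is the norm of $t\mapsto\sqrt{p(A_t)}$ in a weighted $L^2$ space whose weight is at most $2$. By the triangle inequality,
$$\Big|\sqrt{\mathbb E_{\hat p}(v_\alpha-c)^2}-\sqrt{\mathbb E_p(v_\alpha-c)^2}\Big|\le\sqrt2\,H .$$
Minimizing each square root over $c\in[0,\alpha]$ shows that the two standard deviations of $v_\alpha$ differ by at most $\sqrt2H$. With (2) and Lemma 2.1,
$$(F(\hat p,v)-F(p,v))^2\le(1+\sqrt{2\sigma})^2H^2\le3(1+\sigma)H^2 .$$
This proves Proposition A.3 with $K=6(1+\sigma)$. ∎

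## D KL Divergence Uncertainty Set

Suppose two distributions satisfy $p_1\ge(1-\varepsilon)p_0$ with $0<\varepsilon<1$. Then $p_1=(1-\varepsilon)p_0+\varepsilon\nu$ for some distribution $\nu$. If $\rho(q,p_0)\le\sigma$, joint convexity of KL gives $\rho((1-\varepsilon)q+\varepsilon\nu,\,p_1)\le\sigma$. As $0\le v\le1$, it follows that
$$F(p_1,v)\le F(p_0,v)+\varepsilon. \tag{3}$$
This is also true for $\varepsilon=0$ and, by (1), for $\varepsilon\ge1$.

Let $\eta=\max_x|\sqrt{\hat p(x)/p(x)}-1|$, where $x$ ranges over the support of $p$. Then $\hat p\ge(1-2\eta)p$ and $p\ge(1+\eta)^{-2}\hat p\ge(1-2\eta)\hat p$. Applying (3) in both directions,
$$(F(\hat p,v)-F(p,v))^2\le4\eta^2\le\frac4{p_\wedge}\max_xh(\hat p(x),p(x))^2 .$$
The support has at most $1/p_\wedge$ points. For $K=8/p_\wedge$, summing Lemma A.1 over them bounds the expectation in Proposition A.3 by $3/p_\wedge\le K$. ∎

## E Proof of Theorems and Lemmas

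**Proof of Theorem 4.1.** Fix $v$, and let $p_1,\dots,p_d$ be either the nominal reward distributions or the nominal transition distributions. Write $\hat p_{i,n}$ for an $n$-sample empirical distribution of $p_i$. Jensen's inequality gives $\mathbb E\max_iY_i\le\log\sum_i\mathbb Ee^{Y_i}$, so Proposition A.3 yields
$$\mathbb E\max_i\big(F(\hat p_{i,n},v)-F(p_i,v)\big)^2\le\frac{K\ell}{n}\operatorname{sp}(v)^2 . \tag{4}$$
Let $\delta_{i,j}$ be the level-$j$ correction for $p_i$. Its mean is $\mathbb EF(\hat p_{i,2^{j+1}},v)-\mathbb EF(\hat p_{i,2^j},v)$. Summing over $j\le M$ gives
$$\mathbb E\widehat F(p_i,v)=\mathbb EF(\hat p_{i,2^{M+1}},v). \tag{5}$$
Apply (4) and (5) to the reward term and the transition term, and add. This proves the bias bound.

For the variance, subtract $F(p_i,v)$ from each of the three values of $F$ in $\delta_{i,j}$, which leaves $\delta_{i,j}$ unchanged. By Minkowski's inequality, (4) and $(1+\sqrt2)^2\le6$,
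$$\mathbb E\max_i\delta_{i,j}^2\le6K\ell\,2^{-j-1}\operatorname{sp}(v)^2 .$$
Since the level is common to all $i$,
$$\mathbb E\max_i\big(2^{N+1}\delta_{i,N}\mathbf 1\{N\le M\}\big)^2=\sum_{j=0}^M2^{j+1}\,\mathbb E\max_i\delta_{i,j}^2\le6K\ell(M+1)\operatorname{sp}(v)^2 .$$
By (1) and (5), the first term of $\widehat F$ is within $\operatorname{sp}(v)$ of $\mathbb E\widehat F$. Using $K\ell\ge3$, we get
$$\Big(\mathbb E\max_i\big(\widehat F(p_i,v)-\mathbb E\widehat F(p_i,v)\big)^2\Big)^{1/2}\le\Big(1+\sqrt{6K\ell(M+1)}\Big)\operatorname{sp}(v)\le\sqrt\Lambda\operatorname{sp}(v).$$
Adding the reward and transition terms by Minkowski's inequality finishes the proof. ∎

**Proof of Theorem 4.2.** By (1) and (5), $\overline{\mathcal T}$ is a $\gamma$-contraction in the sup norm and preserves $[0,B]^d$. Let $\overline Q\in[0,B]^d$ be its fixed point. We have
$$\|\overline Q-Q^*\|_\infty\le\gamma\|\overline Q-Q^*\|_\infty+\|\overline{\mathcal T}Q^*-\mathcal TQ^*\|_\infty .$$
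Since $D(Q^*)\le B$, Theorem 4.1 gives
$$\|\overline Q-Q^*\|_\infty^2\le\frac{K\ell B^2}{(1-\gamma)^22^{M+1}}\le\theta B^2 . \tag{6}$$

Put $\Delta_t=Q_t-\overline Q$. Then $\Delta_{t+1}=x_t+\beta W_t$, where
$$x_t=(1-\beta)\Delta_t+\beta(\overline{\mathcal T}Q_t-\overline{\mathcal T}\,\overline Q),\qquad W_t=\widehat{\mathcal T}Q_t-\overline{\mathcal T}Q_t .$$
Take $k=2\ell/(1-\gamma)>2$ and $\kappa=\beta(1-\gamma)/2=(\log T)/T$. Note that $\kappa\le\beta\le\theta\le1/16$ and $ek\beta^2\Lambda=\theta\kappa$.

We have $\|\cdot\|_\infty\le\|\cdot\|_k\le d^{1/k}\|\cdot\|_\infty$ and $d^{1/k}\le e^{(1-\gamma)/2}\le2/(1+\gamma)$. In particular $d^{2/k}\le e$, and $\overline{\mathcal T}$ contracts $\ell_k$ by the factor $\gamma d^{1/k}\le(1+\gamma)/2$. Therefore
$$\|x_t\|_k\le(1-\kappa)\|\Delta_t\|_k . \tag{7}$$

Let $\mathbb E_t$ denote expectation given the first $t$ iterations. Then $\mathbb E_tW_t=0$ and $D(Q_t)\le B+2\|\Delta_t\|_\infty$. Lemma A.2 and Theorem 4.1 give
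$$\begin{aligned}\mathbb E_t\|\Delta_{t+1}\|_k^2&\le(1-\kappa)^2\|\Delta_t\|_k^2+ek\beta^2\Lambda\,\big(2B^2+8\|\Delta_t\|_k^2\big)\\&\le(1-\kappa)\|\Delta_t\|_k^2+2\theta\kappa B^2,\end{aligned}$$
where the last step uses $\kappa+8\theta\le1$. Since $(1-\kappa)^T\le1/T$ and $\|\Delta_0\|_k^2\le eB^2$,
$$\mathbb E\|\Delta_T\|_\infty^2\le eB^2/T+2\theta B^2\le3\theta B^2 .$$
With (6), we conclude that $\mathbb E\|Q_T-Q^*\|_\infty^2\le2(3\theta+\theta)B^2$. ∎

**Proof of Lemma A.1.** Chernoff's bound states that $\mathbb P(\hat u\ge a)\le e^{-n\,\mathrm{kl}(a,u)}$ for $a\ge u$, and likewise for the lower tail. As $h^2\le\mathrm{kl}$, we get $\mathbb P(nh(\hat u,u)^2>y)\le2e^{-y}$. The expectation is thus at most $1+\int_0^\infty\frac12e^{y/2}\cdot2e^{-y}\,dy=3$. ∎

**Proof of Lemma A.2.** For $z\ne0$ and $y=z/\|z\|_k$, differentiation and Hölder's inequality give
$$\begin{aligned}\tfrac12w^\top\big(\nabla^2\|z\|_k^2\big)w&=(k-1)\sum_i|y_i|^{k-2}w_i^2-(k-2)\Big(\sum_i|y_i|^{k-2}y_iw_i\Big)^2\\&\le k\sum_i|y_i|^{k-2}w_i^2\le k\|w\|_k^2 .\end{aligned}\tag{8}$$
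The squared norm is $C^1$ everywhere and $C^2$ away from $0$, so Taylor's formula applies on the segment from $x$ to $x+w$. The linear term has mean zero. ∎

All results of Section 4 are now proved.

## F Supplement on the Printed Statement

In this appendix $c,c',C$ are positive absolute constants, and $\lesssim$ hides such a constant.

### F.1 Separate levels

Suppose that each pair $(s,a)$ draws its own independent levels. Among many pairs, one is then likely to draw a very high level.

**Proposition F.1.** *Use separate levels, $M=2\log_2T$ and the stepsize of Theorem 4.2. For each divergence and every large power of two $T$, there is an MDP with $\gamma=p_\wedge=1/2$, $\sigma\le1$ and $d=T^2$ for which $\mathbb E\|Q_T-Q^*\|_\infty^2\ge c$.*

Hence no bound $\widetilde O(1/T)$ with polylogarithmic dependence on $d$ holds for this version.

*Proof.* Take one state and $T^2$ actions, each with reward uniform on $\{0,1\}$. Let $\sigma$ be $1/2$, $1$ or $\log2$ for total variation, Chi-square or KL, respectively. Let $f(u)$ be the worst-case mean reward when the nominal mean is $u$. Then $f(u)=0$ for $u\le1/2$.

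For $x>0$, the value $w=f(1/2+x)$ is at least $x$ in the first two cases. For KL,
$$\log2\ge\mathrm{kl}(w,\tfrac12+x)\ge-w\log(1/w)-w+(1-w)(\log2+2x),$$
so $w(3+\log(1/w))\ge2x$. In all cases, $f(u)\ge c/(T\log T)$ for $u\ge1/2+1/T$.

Consider one action in the last iteration. Its reward level equals $M$ with probability $1/(2T^2)$, and each half then has $T^2$ samples. By the central limit theorem, with probability bounded below, the odd half has mean at least $1/2+1/T$ while the whole batch has mean at most $1/2$. The reward estimate is then at most $1-cT/\log T$. On the other hand, with probability $1/4$ the level is $0$ and $X_1=X_2$, and the estimate lies in $[0,1]$.

Condition on $Q_{T-1}$. The transition estimate is exact and $\beta=4\log T/T$, so these two events give values of $Q_T(a)$ at least $2c$ apart. On one of them, $|Q_T(a)-Q^*(a)|\ge c$. Each action thus has such an error with probability at least $c'/T^2$, independently of the others. There are $T^2$ actions, so with probability bounded below at least one does. ∎

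Lowering the threshold restores all three sample complexities.

**Proposition F.2.** *Use separate levels, the stepsize of Theorem 4.2, and the least $M\ge0$ with $2^{M+1}\ge(1-\gamma)T$. Put $L=\log(dKT)$ and $\theta'=KL^5/((1-\gamma)^3T)$. If $\theta'\le c$, then $\mathbb E\|Q_T-Q^*\|_\infty^2\le C\theta'B^2$.*

*Proof.* Keep the notation of the proof of Theorem 4.2. Put $n=2^{M+1}\le2(1-\gamma)T$ and $D=B+2\|\Delta_t\|_\infty$. We have $\theta\lesssim\theta'$, and (6) and (7) still hold. The proof of Theorem 4.1, applied to one pair, gives $\mathbb E_tW_{t,i}^2\le\Lambda D^2$.

*Large noise.* Imagine that samples are drawn for every level $j\le M$. Let $Y$ be the largest exponent in Proposition A.3 among the $6d(M+1)$ resulting empirical distributions, counting it as zero when $v$ is constant. Then
$$\mathbb E_te^Y\le6e^L,\qquad \|W_t\|_\infty\le D\big(1+3\sqrt{KnY}\big).$$
Since $(1+Y)\mathbf 1\{Y>3L\}\le(1+3L)e^{Y-3L}$,
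$$\mathbb E_t\big[\|W_t\|_k^2\mathbf 1\{Y>3L\}\big]\lesssim KnLe^{-2L}D^2\lesssim\Lambda D^2 .$$

*Small noise.* On $\{Y\le3L\}$ we have $k\beta\|W_t\|_k\le\tau D$, where $\tau=C\sqrt{\theta'}\le1/8$. Append a constant coordinate $\lambda=2\tau B$, and define $\Phi(x)=\|(x,\lambda)\|_k^2$ and $J=\Phi(x_t)^{1/2}$. As $\|x_t\|_\infty\ge\|\Delta_t\|_\infty/2$, we have $J\ge(\lambda+\|x_t\|_\infty)/2\ge\tau D$. So $\|\beta W_t\|_k\le J/k$ on this event.

Along the Taylor segment, the weights $|y_i|^{k-2}$ in (8) are then at most
$$a_i=\left(\frac{|x_{t,i}|/J+1/k}{1-1/k}\right)^{k-2}.$$
These numbers do not depend on $W_t$. By the inequalities of Hölder and Minkowski,
$$\sum_{i\le d}a_i\le e\,d^{2/k}(1+d^{1/k}/k)^k\le e^4 .$$

*Recursion.* Use these weights on $\{Y\le3L\}$, and the last bound in (8) on its complement. Taylor's formula gives
$$\mathbb E_t\Phi(\Delta_{t+1})\le\Phi(x_t)+Ck\beta^2\Lambda D^2 .$$
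By (7), $\Phi(x_t)^{1/2}\le(1-\kappa)\Phi(\Delta_t)^{1/2}+\kappa\lambda$. Hence $\Phi(x_t)\le(1-\frac32\kappa)\Phi(\Delta_t)+5\kappa\lambda^2$. For small enough $c$, it follows that
$$\mathbb E_t\Phi(\Delta_{t+1})\le(1-\kappa)\Phi(\Delta_t)+C\kappa\theta'B^2 .$$
Iterate from $\Phi(\Delta_0)\lesssim B^2$ and combine with (6). ∎

### F.2 The role of $p_\wedge$ for KL sets

Take $\sigma=\log2$ and $M=2\log_2T$, with $T$ a large power of two and the stepsize of Theorem 4.2. The largest mass that the adversary can place on a point of nominal mass $u$ is $g(u)=\max\{w:\mathrm{kl}(w,u)\le\sigma\}$. As $u\to0$, we have $g(u)\sim\sigma/\log(1/u)$.

*Reward probabilities must count in $p_\wedge$.* The definition in [WZW24] mentions only transitions, although the proof applies it to rewards as well. Take one state and one action, with reward $0$ with probability $T^{-2}$ and reward $1$ otherwise. With probability tending to one, the algorithm never sees reward $0$. Its error is then of order $g(T^{-2})\asymp1/\log T$, although the only transition probability is $1$.

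*The lower bound on $T$ must depend on $p_\wedge$.* Take states $0,1$, one action and reward $r(s)=s$. Let each state move to the other with probability $p_\wedge=T^{-2}$. Put $G_t=|Q_t(1)-Q_t(0)|$, so that $G_1=\beta$.

With probability at least $c/T^2$, we have $N_2=M$ and exactly one transition sample changes state, namely one in the batch of the higher-valued state. That state's correction is then
$$\delta_M=-\big(g(\tfrac12T^{-2})-\tfrac12g(T^{-2})\big)G_t\sim-\frac{\sigma G_t}{4\log T},$$
so $G_{t+1}\ge c'\gamma TG_t/(1-\gamma)$. For a fixed $\gamma$ close enough to $1$, this gives $\mathbb EG_{t+1}^2\ge2\,\mathbb EG_t^2$. The mean-square error is therefore exponential in $T$, whereas $p_\wedge^{-2}/T=T^3$.
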